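\documentclass[a4paper,10pt]{article}
\usepackage[total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Beyond dense sampling: A necessary and sufficient design condition for two-sample inference with functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two samples of curves are recorded with noise on different grids, and the difference of their mean functions is smoother than the means. Wilk and Holzmann (2026) proved a central limit theorem in $C[0,1]$ for this difference when one grid is fine enough to recover its own mean at the parametric rate. We replace their conditions by a single counting condition on the pair of grids. If it holds, a linear estimator based on well-matched design points has the same Gaussian limit. If it fails and the errors are Gaussian, every estimator fails to be $\sqrt n$-tight at some fixed pair of mean functions. The condition allows both samples to be sparse by a power of $n$. We also find the minimax rate in the supremum norm and justify bootstrap confidence bands. For equidistant grids the rate is explicit and depends on the rational approximations of the ratio of the grid sizes.
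\end{abstract}

\noindent\textbf{Keywords:} Diophantine approximation, functional central limit theorem, matching, minimax rates, two-sample problem

\section{Introduction}

When a measuring network is modernized, old and new records usually come on different time grids. Wilk and Holzmann (2026), referred to as WH below, compare hourly temperature curves with curves recorded every ten minutes. In their model $n$ curves are observed at $p$ points and $m\gtrsim n$ curves at $q\gtrsim p$ points. The two mean functions have H\"older smoothness $\alpha$, and their difference $\delta$ has smoothness $\gamma\ge\alpha$. Theorem~1 of WH is a central limit theorem (CLT) in $C[0,1]$ for an estimator of $\delta$, valid if for some $\eta>0$
\begin{equation}\label{eq:WH}
p\gtrsim n^{1/(2\gamma)}(\log p)^{1+3\eta}\qquad\text{and}\qquad q\gtrsim n^{1/(2\alpha)}(\log q)^{1+3\eta}.
\end{equation}
The second condition makes the mean of the second sample estimable at rate $n^{-1/2}$. That function, however, is only a nuisance parameter. In this paper we determine what the CLT actually requires of the two designs.

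For a single sample, minimax rates are due to Cai and Yuan (2011) in $L_2$ and to Berger et al.\ (2025) in the supremum norm. Limit theorems and confidence bands are given by Degras (2011), Cao et al.\ (2012), Dette et al.\ (2020) and Berger et al.\ (2025). The residual-based estimator of WH goes back to Cai et al.\ (2024). Their lower bound involves the discretization error $q^{-\alpha}$, but it concerns a mean function and not the difference.

Related ideas occur in the comparison of regression curves, where Hall et al.\ (1997) match covariates by interpolation. Closest to our approach are Gao and Han (2020), who study the $L_1$-risk for a smooth treatment effect. They identify the matching bias for two shifted grids of equal mesh. For random designs and smoothness at most one, they show that discarding poorly matched points is optimal up to logarithms. We take from them both the form of the matching bias and the idea of discarding points. Kennedy et al.\ (2024) and Hou and Li (2026) treat higher smoothness under random designs. These papers do not consider general pairs of fixed designs or convergence in $C[0,1]$.

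We make three contributions. First, we give a condition on the designs which is necessary and sufficient for the conclusion of WH to be attainable. Necessity holds for all estimators and for fixed mean functions, so that it matches the pointwise formulation of their theorem. For $\alpha\le1$ the designs may be completely arbitrary. Second, we show that the same design quantity determines the minimax rate, and we evaluate it for equidistant grids of all sizes. For example, if $\alpha\le 1$, then for most grid sizes \eqref{eq:WH} can be replaced by
\[
p\gg n^{1/(2\gamma)}\log n\qquad\text{and}\qquad pq\gg n^{1/(2\gamma)+1/(2\alpha)}\log n .
\]
Thus additional points in the coarse grid compensate for missing points in the fine grid. Third, we prove validity of studentized multiplier bootstrap bands under the same condition.

Section~\ref{sec:ex} illustrates the results. Section~\ref{sec:method} introduces the estimator and states the main theorems, Section~\ref{sec:equi} treats equidistant grids, and Section~\ref{sec:disc} discusses open points. All proofs are in the appendix.

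\section{Comparing curves observed on different grids}\label{sec:ex}

Suppose that the means are Lipschitz and that their difference has a Lipschitz derivative, so $\alpha=1$ and $\gamma=2$. Let the grids be $\{j/p\}$ and $\{l/q\}$ with $p\asymp q$. Then \eqref{eq:WH} asks for more than $n^{1/2}$ points per curve. Table~\ref{tab} gives the exact requirement in three cases, see Corollary~\ref{cor:equi}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Grids & Condition of WH & Necessary and sufficient\\\hline
$q=6p$ & $p\gtrsim n^{1/2}(\log n)^{1+3\eta}$ & $p\gg n^{1/4}\log n$\\
$p,q$ consecutive Fibonacci numbers & $p\gtrsim n^{1/2}(\log n)^{1+3\eta}$ & $p\gg n^{3/8}(\log n)^{1/2}$\\
$q=p+1$ & $p\gtrsim n^{1/2}(\log n)^{1+3\eta}$ & $p\gg n^{1/2}$
\end{tabular}
\caption{Conditions for the CLT when $\alpha=1$ and $\gamma=2$.}\label{tab}
\end{table}

The first row corresponds to hourly and ten-minute records. The grids are nested, and the nuisance function cancels at their common points. In the other two rows the grids share only one point. For $q=p+1$ they stay out of phase over the whole middle of the interval. For Fibonacci numbers, near coincidences of the grids are spread evenly, and the smoothness of $\delta$ bridges the gaps between them.

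\section{Methodology for two-sample problems with unequal designs}\label{sec:method}

We use the model of WH, writing $q$ and $\gamma$ for their $p_d$ and $\alpha_\delta$:
\begin{equation}\label{eq:model}
\begin{aligned}
Y^{s}_{i,j}&=\mu^{s}(t_j)+Z^{s}_i(t_j)+\epsilon^{s}_{i,j}, && i\le n,\ j\le p,\\
Y^{d}_{i,l}&=\mu^{d}(x_l)+Z^{d}_i(x_l)+\epsilon^{d}_{i,l}, && i\le m,\ l\le q.
\end{aligned}
\end{equation}
The deterministic points $t_1<\dots<t_p$ and $x_1<\dots<x_q$ in $[0,1]$ may depend on $n$. We call them the sparse and the dense points, although neither sample needs to be dense in the sense of \eqref{eq:WH}. A bar denotes the average over $i$. Throughout, $n\le Am$ for a constant $A\ge1$. In asymptotic statements $n,q\to\infty$ and $n/m\to\lambda\ge0$.

Let $\|f\|_\alpha$ be the smallest number which bounds the derivatives of $f$ of orders $0,\dots,k=\lceil\alpha\rceil-1$ on $[0,1]$ as well as the H\"older constant of $f^{(k)}$ of order $\alpha-k$. For $0<\alpha\le\gamma$ and $M,M_\delta>0$ the parameter space is
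\[
\Theta=\big\{\theta=(\mu^d,\delta):\ \|\mu^d\|_\alpha\le M,\ \|\mu^s\|_\alpha\le M,\ \|\delta\|_\gamma\le M_\delta\big\},\qquad \mu^s=\mu^d+\delta .
\]
Unless stated otherwise, constants $c,C>0$ depend only on $\alpha,\gamma,M,M_\delta,A$ and on $\sigma$ below. We put $\kappa=\min(\alpha,1)$ and write $\cG(0,\Gamma)$ for a continuous centered Gaussian process with covariance kernel $\Gamma$.

\begin{assumption}[Processes and errors]\label{ass:proc}
The sequences $(Z_i^s)$ and $(Z_i^d)$ of centered continuous processes are independent of each other, and in $C[0,1]$
\[
G^s_n:=\sqrt n\,\bar Z^s\overset{D}{\longrightarrow}\cG(0,\Gamma^s),\qquad G^d_m:=\sqrt m\,\bar Z^d\overset{D}{\longrightarrow}\cG(0,\Gamma^d).
\]
The errors are mutually independent and independent of the processes, and each satisfies $\E e^{z\epsilon}\le e^{\sigma^2z^2/2}$ for all $z\in\mathbb R$.
\end{assumption}

This covers both the independent samples and the functional time series of WH. By \emph{Gaussian errors} we mean that all errors are $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

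\begin{assumption}[Design]\label{ass:design}
We have $q\ge\lceil\alpha\rceil$, and every point of $[0,1]$ is within $A/q$ of a dense point. Two distinct points of the same design are at least $1/(Aq)$ apart.
\end{assumption}

The sparse design may therefore be very inhomogeneous, and the relative position of the two designs is unrestricted.

\subsection{Mean-estimation from matched design points}\label{sec:est}

Let $d_j=\min_l|t_j-x_l|$. The order of the error in interpolating $\mu^d$ at $t_j$ is
\[
b_j=q^{-\alpha}(q\,d_j)^{\kappa}.
\]
For a dyadic bandwidth $h\in\{1,1/2,1/4,\dots\}$ let $\cD_h$ be the partition of $[0,1]$ into the \emph{cells} $[0,h],(h,2h],\dots$ We call $t_j$ \emph{matched} if $b_j\le h^\gamma$, let $N_I(h)$ be the number of matched points in the cell $I$, and put
\begin{equation}\label{eq:Psi}
\Psi(h)=\sum_{I\in\cD_h}\exp\big(-n\,h^{2\gamma}N_I(h)\big).
\end{equation}
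The function $\Psi$ is nonincreasing. It is at least one if some cell has no matched point, in particular if $h<1/p$. Define
\begin{equation}\label{eq:rstar}
h_*=\min\{h:\Psi(h)\le1/2\},\qquad r_*=h_*^\gamma,
\end{equation}
with $h_*=1$ if the set is empty. These quantities depend only on $n$, $\alpha$, $\gamma$ and the designs.

Our estimator has the residual-based form used by WH,
\begin{equation}\label{eq:est}
\hat\delta(t)=\sum_{j}w_j(t)\Big(\bar Y^s_j-\sum_l v_l(t_j)\,\bar Y^d_l\Big),
\end{equation}
but its weights are different. For the inner weights, $\cL y(t)=\sum_lv_l(t)y_l$ is the value at $t$ of the Lagrange polynomial through the $\lceil\alpha\rceil$ dense points nearest to $t$, with ties broken arbitrarily.

For the outer weights let $J=\lceil\gamma\rceil$ and $h\le1/(2J)$, and suppose that a set of sparse points has been selected which meets every cell. For each knot $ih$, $i=0,\dots,1/h$, fix $2J-1$ consecutive cells whose closed union contains the knot. Retain every second one, starting with the first, which gives $J$ non-adjacent cells. For each choice of one selected point from every retained cell, form the Lagrange polynomial of the values $y_j$ at these $J$ points. Let $P_iy$ be the average of these polynomials, and set
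\[
\cS y(t)=\sum_{i}\big(1-|t/h-i|\big)_+\,P_iy(t)=\sum_jw_j(t)y_j .
\]
Unless stated otherwise we take $h=h_*$ and select the matched points. If $h_*>1/(2J)$ we put $\hat\delta=0$.

\subsection{Asymptotic normality and optimal rates}

\begin{theorem}[CLT: Necessary and sufficient condition]\label{thm:clt}
Consider model \eqref{eq:model} under Assumptions \ref{ass:proc} and \ref{ass:design}.
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{eq:crit}
\sqrt n\,r_*\to0,
\end{equation}
then for every $\theta\in\Theta$, and also along every sequence $\theta_n\in\Theta$,
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat\delta-\delta)\overset{D}{\longrightarrow}\cG(0,\Gamma^s+\lambda\Gamma^d)\qquad\text{in }C[0,1].
\end{equation}
\item[(ii)] Suppose that \eqref{eq:crit} fails and that the errors are Gaussian. Then for every sequence of $C[0,1]$-valued estimators $\tilde\delta_n$ there is a $\theta\in\Theta$, not depending on $n$, under which $\sqrt n(\tilde\delta_n-\delta)$ is not tight in $C[0,1]$.
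\end{enumerate}
\end{theorem}

Part (ii) excludes every weak limit, Gaussian or not, and it holds for every law of the processes. The next result is non-asymptotic and does not require \eqref{eq:crit}.

\begin{theorem}[Minimax rate]\label{thm:rate}
Impose Assumptions \ref{ass:proc} and \ref{ass:design}. If $\E\|G^s_n\|_\infty+\E\|G^d_m\|_\infty\le A$, then
\[
\sup_{\theta\in\Theta}\E_\theta\|\hat\delta-\delta\|_\infty\le C\,(n^{-1/2}+r_*).
\]
For Gaussian errors, every estimator has maximal risk at least $c\,r_*$. If in addition the $Z_i^s$ are constant in $t$ with independent standard normal values, the maximal risk is at least $c\,(n^{-1/2}+r_*)$.
\end{theorem}

For $\alpha\le1$ no design assumption is needed once matches are counted suitably. For each cell $I\in\cD_h$ consider assignments of sparse points in $I$ to dense points at distance at most $h^{\gamma/\alpha}$, such that no dense point receives more than $\lceil m/n\rceil$ points. Fix an assignment $j\mapsto l(j)$ of maximal size, call the assigned points matched, and let $N_I(h)$ be their number.

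\begin{theorem}[Arbitrary designs]\label{thm:arb}
Let $\alpha\le1$. Use these counts in \eqref{eq:Psi} and \eqref{eq:rstar}, and the residuals $\bar Y_j^s-\bar Y^d_{l(j)}$ in \eqref{eq:est}. Then Theorems \ref{thm:clt} and \ref{thm:rate} hold without Assumption~\ref{ass:design}.
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:WH}]
Suppose that Assumption~\ref{ass:design} holds and that every point of $[0,1]$ is within $C/p$ of a sparse point. Since $b_j\le Aq^{-\alpha}$, we have $N_I(h)\gtrsim ph$ as soon as $ph$ is large and $h^\gamma\ge Aq^{-\alpha}$. Letting $h\,n^{1/(2\gamma)}$ tend to zero slowly, we see that \eqref{eq:crit} follows from
\[
p\gg n^{1/(2\gamma)}\log n\qquad\text{and}\qquad q\gg n^{1/(2\alpha)},
\]
which is already weaker than \eqref{eq:WH}. The assumptions of WH on the weights force the two designs to have gaps $O(1/p)$ and $O(1/q)$. Passing to maximal $1/p$- and $1/q$-separated subsets then gives the situation just described. Hence Theorem~\ref{thm:clt} yields the limit of WH in every case covered by their theorem.
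\end{remark}

\subsection{Bootstrap confidence bands}

Let $T$ be either the identity or the centering map $f\mapsto f-\int_0^1f$. The second choice serves for testing whether $\delta$ is constant. With independent standard normal multipliers $\xi_i,\xi_i'$ put
\[
B_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,\cS(Y^s_{i,\cdot}-\bar Y^s)-\frac{\sqrt n}{m}\sum_{i=1}^m\xi_i'\,\cS\cL(Y^d_{i,\cdot}-\bar Y^d).
\]
This is the analogue for our weights of the multiplier process which WH study by simulation. Given the data, let $\hat\sigma^2(t)$ be the variance of $TB_n(t)$ and let $\hat c_{1-\tau}$ be the $(1-\tau)$-quantile of $\|TB_n/\hat\sigma\|_\infty$.

\begin{corollary}\label{cor:boot}
In the setting of Theorem~\ref{thm:clt}(i), let the processes be i.i.d.\ within each sample. Suppose that $T\cG(0,\Gamma^s+\lambda\Gamma^d)$ has positive variance at every $t$. Then for $\tau\in(0,1)$,
\[
\PP_\theta\Big(|T\hat\delta(t)-T\delta(t)|\le\hat c_{1-\tau}\,\hat\sigma(t)/\sqrt n\ \text{ for all }t\in[0,1]\Big)\to1-\tau .
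\]
\end{corollary}

\section{Explicit rates and thresholds for equidistant grids}\label{sec:equi}

In this section $p\le q$, $q\ge\lceil\alpha\rceil$, $u\in\{0,1/2\}$ and
\[
t_j=(j-u)/p,\qquad x_l=(l-u)/q .
\]
Let $g$ be the number of common points of the grids. Write $\langle y\rangle$ for the distance from $y$ to $\mathbb Z$ and $\ell(y)=\log(ey)/y$, and put
\begin{gather*}
R(y)=y^{-\gamma}+\ell(ny)^{\gamma/(2\gamma+1)},\qquad V=\ell\big(npq^{\alpha/\kappa}\big)^{1/(2+1/\gamma+1/\kappa)},\\
\Lambda=\max_{k\in\mathbb N}\ \min\Big\{q^{-\alpha}k^{-\kappa},\ \big(p\,\langle kq/p\rangle\big)^{-\gamma}\Big\},
\end{gather*}
where $k\ge 1$ and $R(0)=0^{-\gamma}=\infty$.

\begin{theorem}[Equidistant grids]\label{thm:equi}
Uniformly in $n$, $p$ and $q$,
\[
r_*\asymp\min\big\{R(g),\ R(p)+V+\Lambda\big\}.
\]
\end{theorem}

Here $n^{-1/2}+R(y)$ is the one-sample rate of Berger et al.\ (2025) for $y$ design points. The term $V$ balances the matching bias against the noise, and its exponent has a counterpart for random designs in Gao and Han (2020, Theorem~2). The term $\Lambda$ is an aliasing effect. A wave of frequency $kq$ is constant on the dense grid, while on the sparse grid it looks like a wave of frequency $p\langle kq/p\rangle$. If this frequency is low, the wave can be confused with a smooth difference.

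\begin{corollary}[Thresholds]\label{cor:equi}
Consider the conditions
\[
\mathrm{(A)}\quad p\gg n^{1/(2\gamma)}\log n,\qquad\qquad\mathrm{(B)}\quad p\,q^{\alpha/\kappa}\gg n^{1/(2\gamma)+1/(2\kappa)}\log n .
\]
\begin{enumerate}
\item[(i)] For nested grids, \eqref{eq:crit} is equivalent to \textup{(A)}.
\item[(ii)] For $q=p+1$, \eqref{eq:crit} is equivalent to \textup{(A)} together with $q\gg n^{1/(2\alpha)}$.
\item[(iii)] If $k\langle kq/p\rangle$ is bounded away from zero for $1\le k<p$, uniformly in $n$, then \eqref{eq:crit} is equivalent to \textup{(A)} together with \textup{(B)}.
\item[(iv)] If \textup{(A)} and \textup{(B)} hold, there are sets $E_n$ with $|E_n|=o(p)$ such that \eqref{eq:crit} holds when $q$ is replaced by any $q'\in\{q,\dots,q+p-1\}\setminus E_n$.
\end{enumerate}
\end{corollary}

The hypothesis in (iii) holds for reduced fractions $q/p$ with bounded partial quotients, such as ratios of consecutive Fibonacci numbers.

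\begin{remark}[The weights have to be changed]\label{rem:weights}
If $p$ and $q$ are coprime and $p$ is large, the estimator of WH has worst-case bias of order at least $q^{-\alpha}$, for all bandwidths which their assumptions on the weights admit. It therefore cannot attain the rate $n^{-1/2}$ uniformly over $\Theta$ when $q\ll n^{1/(2\alpha)}$.
\end{remark}

\begin{remark}[Knowledge of the smoothness]\label{rem:adapt}
The bandwidth $h_*$ depends on $(\alpha,\gamma)$. Lower bounds for the two exponents suffice as long as \eqref{eq:crit} holds for them, but some such knowledge is needed. For consecutive Fibonacci numbers $p,q\asymp n^{0.3}$, condition \eqref{eq:crit} holds for $(\alpha,\gamma)=(2,2)$ and for $(\alpha,\gamma)=(1,6)$. Yet no single estimator satisfies \eqref{eq:clt} along all sequences in both parameter spaces.
\end{remark}

\section{Conclusion and discussion}\label{sec:disc}

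Whether a smooth difference of mean functions admits a functional CLT is decided by the number and location of near coincidences of the two designs. The grid sizes alone do not decide it, and neither mean function has to be estimable at the parametric rate.

Two questions remain open. For $\alpha>1$ we have not treated designs which violate Assumption~\ref{ass:design}. Tight clusters of points then carry information on derivatives, and we expect the regularity of the paths to enter the answer. Further, Theorem~\ref{thm:clt} covers functional time series, but Corollary~\ref{cor:boot} does not address the dependent multipliers which they require.

\appendix
\section{Proofs}

Let $\omega(f,h)=\sup_{|s-t|\le h}|f(s)-f(t)|$. By the Arzel\`a--Ascoli theorem,
\begin{equation}\label{eq:equi}
(X_n)\text{ tight in }C[0,1]\text{ and }h_n\to0\quad\Longrightarrow\quad\omega(X_n,h_n)\overset{\PP}{\longrightarrow}0 .
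\end{equation}
The use of \eqref{eq:equi} to remove the smoothers from the process terms is taken from WH.

\subsection{Auxiliary results for the upper bounds}

\begin{lemma}[Interpolation]\label{lem:int}
Under Assumption~\ref{ass:design} we have $\sum_lv_l(t_j)=1$, $\sum_l|v_l(t_j)|\le C$, and $v_l(t_j)=0$ if $|x_l-t_j|>C/q$. Moreover $|\cL f(t_j)-f(t_j)|\le C\|f\|_\alpha b_j$.
\end{lemma}

\begin{proof}
Consecutive dense points are between $1/(Aq)$ and $2A/q$ apart. So the nodes lie within $C/q$ of $t_j$, and every factor $|t_j-x_{l'}|/|x_l-x_{l'}|$ of a Lagrange weight is bounded by $C$. This gives the first assertions.

If $x_l$ is not the nearest node, its weight contains the factor belonging to the nearest node, so $|v_l(t_j)|\le Cqd_j$. Such nodes exist only if $\alpha>1$. The Taylor polynomial of $f$ at $t_j$ of degree $\lceil\alpha\rceil-1$ is reproduced by $\cL$, and therefore
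\[
|\cL f(t_j)-f(t_j)|\le\|f\|_\alpha\sum_l|v_l(t_j)|\,|x_l-t_j|^\alpha\le C\|f\|_\alpha\big(d_j^\alpha+1_{\{\alpha>1\}}\,q^{1-\alpha}d_j\big).
\]
As $qd_j\le A$, the last bracket is at most $Cb_j$.
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
Impose Assumptions \ref{ass:proc} and \ref{ass:design} and let $h_*\le1/(2J)$. Put $e_j=\bar\epsilon^s_j-\sum_lv_l(t_j)\bar\epsilon^d_l$ and $\zeta=C(h_*+1/q)$. Then $\E\|\cS e\|_\infty\le Cr_*$, and for all $\theta\in\Theta$
\[
\Big\|\sqrt n(\hat\delta-\delta)-G^s_n+\sqrt{n/m}\,G^d_m\Big\|_\infty\le C\big(\sqrt n\,r_*+\omega(G^s_n,\zeta)+\omega(G^d_m,\zeta)\big)+\sqrt n\,\|\cS e\|_\infty .
\]
\end{lemma}

\begin{proof}
Write $h=h_*$ and $N_I=N_I(h)$. Since $\Psi(h)\le1/2$, all $N_I$ are positive.

\textit{The weights.} Let $|t-ih|\le h$. Points in different cells retained for the knot $ih$ are at least $h$ apart, and all are within $2Jh$ of $t$. Their Lagrange weights at $t$ are thus bounded by $(2J)^{J-1}$. A matched point $t_j$ in a retained cell $I$ occurs in a fraction $1/N_I$ of the choices, so its coefficient in $P_iy(t)$ is at most $C/N_I$ in absolute value. Consequently $\sum_j|w_j(t)|\le C$, and $w_j(t)=0$ for $|t-t_j|>2Jh$. Also $\cS y$ is continuous, and $\cS$ reproduces polynomials of degree less than $J$. With Lemma~\ref{lem:int} this gives
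\[
\|\cS\delta-\delta\|_\infty\le Ch^\gamma,\qquad\|\cS f-f\|_\infty+\|\cS\cL f-f\|_\infty\le C\omega(f,\zeta)\quad\text{for }f\in C[0,1].
\]

\textit{The decomposition.} We have
\[
\hat\delta=\cS\delta+\cS(\mu^d-\cL\mu^d)+\cS\bar Z^s-\cS\cL\bar Z^d+\cS e .
\]
Only matched points carry weight, so the second term is bounded by $Ch^\gamma$ by Lemma~\ref{lem:int}. The asserted inequality follows.

\textit{The errors.} The sparse points are $1/(Aq)$-separated, so each $\bar\epsilon^d_l$ enters at most $C$ of the $e_j$. For real numbers $a_j$, the sum $\sum_ja_je_j$ is therefore sub-Gaussian with variance proxy
\begin{equation}\label{eq:proxy}
\frac{\sigma^2}{n}\sum_ja_j^2+\frac{\sigma^2}{m}\sum_l\Big(\sum_ja_jv_l(t_j)\Big)^2\le\frac Cn\sum_ja_j^2 .
\end{equation}
Let $N_{(i)}$ be the smallest count among the cells retained for $ih$. Then $P_ie(t)$ has variance proxy at most $C/(nN_{(i)})$ for $|t-ih|\le h$. On this interval the polynomial $P_ie$ is bounded by $C$ times its largest absolute value at $J$ equidistant points. Hence, for a suitable constant $C_1$ and all $z>0$,
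\[
\PP\Big(\sup_{|t-ih|\le h}|P_ie(t)|>C_1zr_*\Big)\le2J\exp\big(-z^2nr_*^2N_{(i)}\big).
\]
Each cell is retained for at most $4J$ knots. For $z\ge1$ we obtain
\[
\PP\big(\|\cS e\|_\infty>C_1zr_*\big)\le8J^2\sum_Ie^{-z^2nr_*^2N_I}\le8J^2\,\Psi(h)^{z^2}\le8J^2\,2^{-z^2},
\]
and integration over $z$ completes the proof.
\end{proof}

\subsection{Auxiliary results for the lower bounds}

We use three elementary facts. First, $\|f\|_\alpha\le\|f\|_\gamma$. Second, a finite sum of functions with disjoint supports has H\"older norm at most twice the largest norm of a summand, because at most two summands contribute to an increment. Third, $\Theta$ is closed under uniform convergence, by the Arzel\`a--Ascoli theorem.

\begin{lemma}[Perturbations]\label{lem:pert}
Impose Assumption~\ref{ass:design} and let $x\in[0,1]$. For every dyadic $h$ and every $I\in\cD_h$ there is a pair $\theta_I=(-f_I,\phi_I)$ with the following properties.
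\begin{enumerate}
\item[(P1)] $\|f_I\|_\alpha+\|\phi_I\|_\gamma\le C$ and $\|\phi_I\|_\infty=\omega(\phi_I,h)=h^\gamma$.
\item[(P2)] Both functions vanish in a neighborhood of $x$, and at distance more than $1/q$ from $I$.
\item[(P3)] The values $(\phi_I-f_I)(t_j)$ and $f_I(x_l)$ are zero for design points outside $I$, and
\[
n\sum_j(\phi_I-f_I)(t_j)^2+m\sum_lf_I(x_l)^2\le2nh^{2\gamma}N_I(h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth $\chi\colon\mathbb R\to[0,1]$ with support in $[-1,1]$ and $\chi(0)=1$. For $j$ with $d_j>0$ let $x_{(j)}$ be a dense point nearest to $t_j$, and put
\[
\psi_j(t)=\begin{cases}\chi\big(4A^2(t-t_j)/d_j\big),&\alpha\le1,\\[1mm]
\chi\big(4Aq(t-t_j)\big)\,\dfrac{t-x_{(j)}}{t_j-x_{(j)}},&\alpha>1.\end{cases}
\]
Then $\psi_j(t_j)=1$, and $\psi_j$ is supported within $1/(4Aq)$ of $t_j$. So the supports are disjoint, and $\psi_j$ vanishes at all other sparse points. It also vanishes at all dense points: for $\alpha\le1$ its support contains none, and for $\alpha>1$ it contains none except possibly $x_{(j)}$. By scaling, $\|\psi_j\|_\alpha\le Cd_j^{-\alpha}$ in the first case and $\|\psi_j\|_\alpha\le Cq^\alpha(1+1/(qd_j))$ in the second. In both cases
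\begin{equation}\label{eq:psi}
\|\psi_j\|_\alpha\le C/b_j .
\end{equation}

The point $x$ lies in the support of at most one of these functions, say $\psi_{j_0}$. Consider the three functions $h^\gamma\chi(8(\cdot-z)/h)$, where $z$ is the midpoint of one of the thirds of $I$. Their supports are disjoint and lie in the interior of $I$. Let $\phi_I$ be one of them whose support contains neither $x$ nor $t_{j_0}$, and put
\[
f_I=\sum_{j:\,b_j>h^\gamma}\phi_I(t_j)\,\psi_j .
\]
Now (P1) follows from \eqref{eq:psi}, and (P2) holds by construction. The function $f_I$ vanishes at all dense points. The function $\phi_I-f_I$ vanishes at all sparse points except the matched ones in $I$, where it lies in $[0,h^\gamma]$. This gives (P3).
\end{proof}

By (P1) we can fix $c_0\in(0,\sigma/2]$ such that $\Theta$ contains every finite sum of pairs $c_0\theta_I$ with disjoint supports. Here the summands may belong to different $n$ and $h$. The next lemma is the usual second moment argument, with a non-uniform prior on the cells.

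\begin{lemma}[Mixtures]\label{lem:mix}
Let the errors be Gaussian and let $\emptyset\ne\cF\subset\cD_h$. Put $\pi_I=\exp(-nh^{2\gamma}N_I(h)/2)$ and $S=\sum_{I\in\cF}\pi_I$. For every $\theta$ and every event $E$ determined by the data,
\[
\min_{I\in\cF}\PP_{\theta+c_0\theta_I}(E)^2\le(1+1/S)\,\PP_\theta(E).
\]
\end{lemma}

\begin{proof}
Given the processes, the data are independent normal variables with variance $\sigma^2$. Let $L_I$ be the conditional likelihood ratio of $\theta+c_0\theta_I$ against $\theta$. By (P3), different cells shift different observations, so $\E_\theta L_IL_{I'}=1$ for $I\ne I'$. Also by (P3),
\[
\E_\theta L_I^2\le\exp\big(2c_0^2nh^{2\gamma}N_I(h)/\sigma^2\big)\le1/\pi_I .
\]
Thus $L=S^{-1}\sum_{I\in\cF}\pi_IL_I$ satisfies $\E_\theta L^2\le1+1/S$. The smallest of the probabilities $\PP_{\theta+c_0\theta_I}(E)$ is at most $\E_\theta[L1_E]$, and the Cauchy--Schwarz inequality gives the claim.
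\end{proof}

\subsection{Proofs of Theorems \ref{thm:clt}, \ref{thm:rate} and \ref{thm:arb}}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\textbf{Ad (i).} Under \eqref{eq:crit} we have $h_*\to0$. By \eqref{eq:equi}, the bound in Lemma~\ref{lem:lin} tends to zero in probability, and it does not depend on $\theta$. Since $G_n^s$ and $G_m^d$ are independent, \eqref{eq:clt} follows from Slutsky's lemma.

\textbf{Ad (ii).} \textit{Localization.} Along a subsequence, $\sqrt n\,r_*$ is bounded away from zero. Let $h_n$ be the largest dyadic number not exceeding $\min(h_*/2,n^{-1/(2\gamma)})$. Then $h_n\to0$ and $\sqrt n\,h_n^\gamma\ge c_1$ for some $c_1>0$. By the definition of $h_*$,
\[
\sum_{I\in\cD_{h_n}}\pi_I^2=\Psi(h_n)>1/2 .
\]
Let $\bar\pi=\max_I\pi_I\le1$. Along a further subsequence, $\bar\pi$ is either bounded away from zero or tends to zero. In the first case let $\cF_n$ consist of one maximizing cell. In the second case use $\sum_I\pi_I\ge1/(2\bar\pi)$ and divide $[0,1]$ into $\lceil1/\bar\pi\rceil\le2/\bar\pi$ equal intervals. For one of them, the family $\cF_n$ of cells with midpoint in this interval satisfies $\sum_{I\in\cF_n}\pi_I\ge1/4$.

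In both cases $\sum_{I\in\cF_n}\pi_I\ge c_2$ for some $c_2>0$, and the diameter of $\bigcup\cF_n$ tends to zero. Along a final subsequence these sets converge to a point $x$. From now on $n$ runs through this subsequence, and we apply Lemma~\ref{lem:pert} with this $x$ and with $h=h_n$. By (P2) the supports of the $\theta_I$, $I\in\cF_n$, converge to $x$ without containing it. Together with the H\"older bound (P1) this gives $\max_{I\in\cF_n}\|\theta_I\|_\infty\to0$.

\textit{Construction of a fixed parameter.} We use a gliding hump argument. Put $\varepsilon=c_0c_1/3$ and $W_n(\delta)=\omega(\sqrt n(\tilde\delta_n-\delta),h_n)$. Suppose that $\sqrt n(\tilde\delta_n-\delta)$ is tight under every $\theta\in\Theta$. Then by \eqref{eq:equi},
\begin{equation}\label{eq:contra}
\PP_\theta\big(W_n(\delta)\ge\varepsilon\big)\to0\qquad\text{for every }\theta=(\mu^d,\delta)\in\Theta .
\end{equation}
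Starting from $\theta^{0}=0$, we construct parameters $\theta^k$ with second components $\delta^k$, sample sizes $n_k$ and numbers $\eta_k\in(0,1]$, where $\eta_0=1$ and $n_0=0$. Assume that $\theta^{k-1}$ is a sum of $k-1$ pairs $c_0\theta_I$ with disjoint supports. Then it lies in $\Theta$ and vanishes near $x$. Choose $n=n_k>n_{k-1}$ so large that
\begin{enumerate}
\item[(a)] the supports of all $\theta_I$, $I\in\cF_n$, are disjoint from that of $\theta^{k-1}$;
\item[(b)] $\|c_0\theta_I\|_\infty\le2^{-k}\min_{i<k}\eta_i$ for all $I\in\cF_n$;
\item[(c)] $(1+1/c_2)\,\PP_{\theta^{k-1}}\big(W_n(\delta^{k-1})\ge\varepsilon\big)\le1/16$.
\end{enumerate}
By Lemma~\ref{lem:mix} there is an $I\in\cF_n$ such that $\theta^k=\theta^{k-1}+c_0\theta_I$ satisfies $\PP_{\theta^k}(W_n(\delta^{k-1})\ge\varepsilon)\le1/4$. By (P1),
\[
W_n(\delta^k)+W_n(\delta^{k-1})\ge c_0\sqrt n\,h_n^\gamma\ge3\varepsilon ,
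\]
and hence $\PP_{\theta^k}(W_n(\delta^k)\ge2\varepsilon)\ge3/4$. For fixed $n$, the statistic $W_n(\delta)$ is $2\sqrt n$-Lipschitz in $\delta$. Because the errors are Gaussian, the law of the data is continuous in total variation as a function of $\theta$ in the supremum norm. So we can choose $\eta_k$ such that
\begin{equation}\label{eq:stable}
\PP_\theta\big(W_{n_k}(\delta)\ge\varepsilon\big)\ge1/2\qquad\text{whenever }\|\theta-\theta^k\|_\infty\le\eta_k .
\end{equation}
By (b), the $\theta^k$ converge uniformly to some $\theta\in\Theta$, and $\|\theta-\theta^k\|_\infty\le\eta_k$ for every $k$. Then \eqref{eq:stable} contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
If $h_*\le1/(2J)$, the upper bound follows from Lemma~\ref{lem:lin} and $\omega(f,\zeta)\le2\|f\|_\infty$. Otherwise $\|\hat\delta-\delta\|_\infty\le M_\delta\le Cr_*$.

For the lower bound let $\tilde\delta$ be any estimator. Apply Lemma~\ref{lem:mix} with $h=h_*/2$, $\cF=\cD_h$, $\theta=0$ and $E=\{\|\tilde\delta\|_\infty\ge c_0h^\gamma/2\}$. Here $S\ge\Psi(h)>1/2$. So either $\PP_0(E)\ge1/12$, or $\PP_{c_0\theta_I}(E)\le1/2$ for some $I$. In both cases the maximal risk is at least $c_0h^\gamma/24$.

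Finally let the $Z_i^s$ be standard normal constants. Compare $\theta=0$ with $\theta=(0,c/\sqrt n)$, where $c=\min(1,M,M_\delta)$. The data depend on the parameter only through $(\delta+Z_i^s)_{i\le n}$, whose likelihood ratio has second moment $e^{c^2}<3$. The same argument gives the lower bound $c/(24\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
The two preceding proofs use Assumption~\ref{ass:design} only through Lemmas \ref{lem:lin} and \ref{lem:pert}. We verify both. Put $w=h^{\gamma/\alpha}\le h$.

In Lemma~\ref{lem:lin} we now have $\cL f(t_j)=f(x_{l(j)})$ and $|x_{l(j)}-t_j|\le w$. The interpolation error is thus at most $Mh^\gamma$ for $\mu^d$, and at most $\omega(f,h)$ for continuous $f$. A dense point is used by at most four cells, hence by at most $4\lceil m/n\rceil\le Cm/n$ sparse points. By the Cauchy--Schwarz inequality \eqref{eq:proxy} remains true. The rest of the proof is unchanged.

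In Lemma~\ref{lem:pert} choose $\phi_I$ as before, with $x$ outside its support. Let $U$ be the set of unassigned sparse points in $I$ and put
\[
f_I(t)=\phi_I(t)\,\big(1-\operatorname{dist}(t,U)/w\big)_+ ,
\]
with $f_I=0$ if $U$ is empty. This function is bounded by $h^\gamma=w^\alpha$ and has Lipschitz constant at most $Cw^{\alpha-1}$, so $\|f_I\|_\alpha\le C$. Thus (P1) and (P2) hold. The function $\phi_I-f_I$ vanishes on $U$, so the first term in (P3) is at most $nh^{2\gamma}N_I(h)$. If $f_I(x_l)\ne0$, then $x_l$ lies in $I$ and within $w$ of $U$. By maximality of the assignment for $I$, it has received $\lceil m/n\rceil$ points of $I$. There are at most $N_I(h)\,n/m$ such dense points, so the second term in (P3) is also at most $nh^{2\gamma}N_I(h)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:boot}}

The mean functions cancel in $B_n$, and
\[
B_n=\cS G_n^{s*}-\sqrt{n/m}\,\cS\cL G_m^{d*}+\sqrt n\,\cS e^*,\qquad G_n^{s*}=n^{-1/2}\sum_i(\xi_i-\bar\xi)Z_i^s .
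\]
Here $G_m^{d*}$ is defined analogously, and $e^*$ is formed like $e$ from the errors multiplied by $\xi_i-\bar\xi$ and $\xi_i'-\bar\xi'$. With probability tending to one, $\sum\xi_i^2\le2n$ and $\sum\xi_i'^2\le2m$. Conditionally on such multipliers, $e^*$ satisfies the bound \eqref{eq:proxy}. Therefore $\sqrt n\|\cS e^*\|_\infty\to0$ in probability, as in Lemma~\ref{lem:lin}.

If centered i.i.d.\ processes $Z_i$ satisfy the CLT in $C[0,1]$, then the conditional law of $n^{-1/2}\sum\xi_iZ_i$ converges weakly in probability to the same limit (van der Vaart and Wellner, 1996, Theorem~2.9.6). Since $\bar\xi\,G_n^s\to0$ in probability, this applies to $G_n^{s*}$, and likewise to $G_m^{d*}$. By \eqref{eq:equi} the smoothers can be removed as in Lemma~\ref{lem:lin}. Hence the conditional law of $B_n$ converges weakly in probability to that of $\cG=\cG(0,\Gamma^s+\lambda\Gamma^d)$.

Passing to subsequences, we may assume that this convergence is almost sure. If $s_n\to s$ in $[0,1]$, the conditionally centered normal variables $TB_n(s_n)$ then converge in law to $T\cG(s)$, so their variances converge. Thus $\hat\sigma$ converges uniformly to the standard deviation $\sigma_T$ of $T\cG$, which is continuous and positive. It follows that both $\sqrt n\|T(\hat\delta-\delta)/\hat\sigma\|_\infty$ and, conditionally, $\|TB_n/\hat\sigma\|_\infty$ converge in law to $\|T\cG/\sigma_T\|_\infty$. The supremum norm of a continuous centered Gaussian process with unit variance has a continuous distribution function (Chernozhukov et al., 2014, Corollary~2.1). The claim follows. \qed

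\subsection{Proofs for equidistant grids}

Since $qx_l+u=l$ and $qt_j+u\in[1/2,q+1/2]$, we have $qd_j=\langle qt_j+u\rangle$. So $t_j$ is matched if and only if
\[
\langle qt_j+u\rangle\le\rho,\qquad\text{where }\rho=\rho(h)=(q^\alpha h^\gamma)^{1/\kappa}.
\]
Each cell contains $\lfloor ph\rfloor$ or $\lceil ph\rceil$ sparse points. If $g\ge1$, then $g=\gcd(p,q)$ and the common points are $(i-u)/g$, $i\le g$. Each cell then contains $\lfloor gh\rfloor$ or $\lceil gh\rceil$ of them.

\begin{lemma}[Counting matched points]\label{lem:count}
\leavevmode
\begin{enumerate}
\item[(i)] If $ph\ge1$ and $h^\gamma\ge3^\gamma\Lambda$, then $\frac12ph\min(\rho,1)\le N_I(h)\le6ph\min(\rho,1)$ for all $I\in\cD_h$.
\item[(ii)] If $h^\gamma\le8^{-\gamma}\Lambda$, then either some cell has no matched point, or the matched points are exactly the common points.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Ad (i).} By Dirichlet's theorem (Hardy and Wright, 2008, Theorem~36) there are coprime integers $a,k$ with $1\le k\le ph$ and $|kq/p-a|<1/(ph)$. Then $(p\langle kq/p\rangle)^{-\gamma}>h^\gamma>\Lambda$. The definition of $\Lambda$ forces $q^{-\alpha}k^{-\kappa}\le\Lambda\le3^{-\gamma}h^\gamma$. As $\gamma\ge\kappa$, this gives $k\rho\ge3$.

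Consider a block of $k$ consecutive indices $j$. Modulo one, the numbers $qt_j+u$ arise from a shifted copy of $\{0,1/k,\dots,(k-1)/k\}$ by moving each point by at most $|kq/p-a|\le1/k$. If $\rho<1/2$, the block therefore has between $2k\rho-3$ and $2k\rho+3$ matched points. If $\rho\ge1/2$, it has $k$. In both cases the number lies between $k\min(\rho,1)$ and $3k\min(\rho,1)$. A cell contains $\lfloor ph/k\rfloor\ge ph/(2k)$ disjoint blocks and is covered by $\lceil ph/k\rceil\le2ph/k$ blocks, which proves (i).

\textbf{Ad (ii).} Let $k$ attain the maximum in $\Lambda$, let $a$ be an integer nearest to $kq/p$, and put $\nu=kq-ap$. The hypothesis gives $k\rho\le1/8$ and $|\nu|h\le1/8$. We have
\begin{equation}\label{eq:alias}
k(qt_j+u)=\nu t_j+(k-a)u+aj ,
\end{equation}
so every matched point satisfies $\langle\nu t_j+(k-a)u\rangle\le1/8$.

If $\nu\ne0$, the function $t\mapsto\langle\nu t+(k-a)u\rangle$ equals $1/2$ at some point of $[0,1]$. It is at least $3/8$ on the cell containing this point, and that cell has no matched point. If $\nu=0$, then by \eqref{eq:alias} the number $\langle qt_j+u\rangle$ is a multiple of $1/(2k)$. It is at most $\rho\le1/(8k)$ only if it is zero.
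\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
Write $r=h^\gamma$. For fixed $s>0$, and uniformly in $W\ge1$ and $h\le1$, we have the elementary implications
\begin{equation}\label{eq:solve}
\begin{aligned}
r\ge C\,\ell(W)^{1/s}&\ \Longrightarrow\ Wr^s\ge2\log(2/h),\\
Wr^s\ge\tfrac16\log(2/h)&\ \Longrightarrow\ r\ge c\,\ell(W)^{1/s}.
\end{aligned}
\end{equation}
They hold because $Wr^s/\log(2/h)$ increases with $r$ and is of order one at $r=\ell(W)^{1/s}$. We apply them to
\begin{equation}\label{eq:expo}
nr^2\,gh=ng\,r^{2+1/\gamma},\qquad nr^2\,ph\min(\rho,1)=\min\big(np\,r^{2+1/\gamma},\ npq^{\alpha/\kappa}\,r^{2+1/\gamma+1/\kappa}\big).
\end{equation}

\textit{Upper bound.} If $r\ge CR(g)$, then $gh\ge1$ and $N_I(h)\ge gh/2$. If $r\ge C(R(p)+V+\Lambda)$, then Lemma~\ref{lem:count}(i) applies. In both cases \eqref{eq:solve} and \eqref{eq:expo} give $nr^2N_I(h)\ge\log(2/h)$ for all $I$, so that $\Psi(h)\le1/2$. Take the smallest dyadic $h$ which satisfies one of the two conditions. If there is none, the minimum in the theorem exceeds $1/C$, and $r_*\le1$ suffices.

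\textit{Lower bound.} Since $R(p)+V+\Lambda\le4$, we may assume $h_*\le1/32$. Then $\Psi(h_*)\le1/2$, so every cell has a matched point and $ph_*\ge1$.

If $r_*\le8^{-\gamma}\Lambda$, the matched points are the common points by Lemma~\ref{lem:count}(ii). Thus $gh_*\ge1$ and $N_I(h_*)\le2gh_*$. Now $\Psi(h_*)\le1/2$ implies $2nr_*^2gh_*\ge\log(2/h_*)$, and \eqref{eq:solve} gives $r_*\ge cR(g)$.

If $r_*>8^{-\gamma}\Lambda$, then Lemma~\ref{lem:count}(i) applies to $h=32h_*$. By monotonicity $\Psi(h)\le1/2$, so $6nr^2ph\min(\rho,1)\ge\log(2/h)$. With \eqref{eq:solve}, \eqref{eq:expo} and $ph_*\ge1$ we obtain $r_*\ge c(R(p)+V+\Lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equi}]
For $s>0$ and $y=y_n\ge1$, we have $\sqrt n\,\ell(ny)^{1/(2+s)}\to0$ if and only if $y\gg n^{s/2}\log n$. Hence (A) is equivalent to $\sqrt nR(p)\to0$, and (B) is equivalent to $\sqrt n\,V\to0$. Part (i) follows since $g=p$. In (ii) and (iii) we have $g\le1$, so \eqref{eq:crit} is equivalent to (A), (B) and $\sqrt n\Lambda\to0$.

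\textbf{Ad (ii).} Taking $k=1$ shows that $\Lambda=q^{-\alpha}$. Moreover (A) and $q\gg n^{1/(2\alpha)}$ imply (B).

\textbf{Ad (iii).} Let $z\le1$ be the minimum in $\Lambda$ for a given $k$. Then $z^{1/\kappa}\le1/(kq^{\alpha/\kappa})$ and $z^{1/\gamma}\lesssim k/p$. The latter holds by hypothesis for $k<p$ and trivially for $k\ge p$. Therefore $\Lambda^{1/\kappa+1/\gamma}\lesssim1/(pq^{\alpha/\kappa})$, and (B) implies $\sqrt n\Lambda\to0$.

\textbf{Ad (iv).} Put $r=n^{-1/2}(\log n)^{-1/(1/\kappa+1/\gamma)}$, $X=(q^\alpha r)^{-1/\kappa}$ and $Y=r^{-1/\gamma}$. By (B), $XY=o(p)$. Let $E_n$ be the set of $q'\in\{q,\dots,q+p-1\}$ for which $\Lambda>r$. Outside $E_n$, Theorem~\ref{thm:equi} gives \eqref{eq:crit}.

For $q'\in E_n$ there is a $k<X$ with $p\langle kq'/p\rangle<Y$. As $q'$ runs through the residues modulo $p$, the product $kq'$ takes each multiple of $\gcd(k,p)$ modulo $p$ exactly $\gcd(k,p)$ times. A given $k$ thus accounts for at most $\gcd(k,p)+2Y$ values of $q'$. With $D(p)$ the number of divisors of $p$, we have $\sum_{k<X}\gcd(k,p)\le\sum_{a\mid p}a\lfloor X/a\rfloor\le XD(p)$, and so
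\[
|E_n|\le X\big(D(p)+2Y\big).
\]
If $X\le1$, then $E_n$ is empty. Otherwise $p\le q<r^{-1/\alpha}$, and the divisor bound (Hardy and Wright, 2008, Theorem~315) gives $D(p)\le Cp^{\alpha/\gamma}\le CY$. Hence $|E_n|\le CXY=o(p)$.
\end{proof}

\begin{proof}[Proof of Remarks \ref{rem:weights} and \ref{rem:adapt}]
For coprime $p$ and $q$ the numbers $qt_j+u$ form, modulo one, a shifted grid of mesh $1/p$. Hence
\begin{equation}\label{eq:few}
\#\{j:qd_j\le\varepsilon\}\le2\varepsilon p+1\qquad\text{for all }\varepsilon>0.
\end{equation}

Consider \eqref{eq:est} with arbitrary deterministic weights, and fix $t$. Take $\delta=0$ and $\mu^d=c\sum_{j:\,d_j>0}\operatorname{sign}(w_j(t))\,b_j\psi_j$. This parameter lies in $\Theta$ by \eqref{eq:psi}, and the bias at $t$ equals $c\sum_j|w_j(t)|b_j$. The weights of WH sum to one, are bounded by $C/(ph)$ and vanish for $|t-t_j|>h$. Thus $\sum_j\int|w_j|\ge1$ and $\int|w_j|\le2C/p$. By \eqref{eq:few}, for a small fixed $\varepsilon$ and large $p$, the indices with $qd_j>\varepsilon$ contribute at least $1/2$ to $\sum_j\int|w_j|$. So $\sum_j|w_j(t)|b_j\ge\varepsilon^\kappa q^{-\alpha}/2$ for some $t$, which proves Remark~\ref{rem:weights}.

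In Remark~\ref{rem:adapt}, condition \eqref{eq:crit} holds for both pairs of exponents by Corollary~\ref{cor:equi}(iii). Now take $(\alpha,\gamma)=(1,2)$ and a dyadic $h\asymp n^{-1/4}$. By \eqref{eq:few} there are at most $2pqh^2+1\lesssim n^{0.1}$ matched points, so for large $n$ some cell $I$ has none. By (P3) the parameters $(0,c\phi_I)$ and $(cf_I,0)$ induce the same law of the data. For small $c$ the first lies in the space with exponents $(2,2)$, and the second in the space with exponents $(1,6)$. Since $\sqrt n\,\omega(c\phi_I,h)\asymp1$, it follows from \eqref{eq:equi} that $\sqrt n(\tilde\delta_n-c\phi_I)$ and $\sqrt n\,\tilde\delta_n$ cannot both be tight.
\end{proof}

\end{document}
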